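\documentclass[aps,pra,reprint,amsmath,amssymb,floatfix]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Id}{\mathbb I}
\newcommand{\tobs}{T_{\mathrm{tot}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathsf f}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Optimal Acquisition Rates for Idler-Free Sensing of Stationary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Park and Oh showed that a protected idler exponentially shortens the time needed to learn the window statistics of a stationary signal. Their lower bounds require an accuracy of order $1/n$, where $n$ is the number of temporal modes per window, and leave the optimal exponents undetermined. We prove the separation at an accuracy independent of $n$: a constant number of windows suffices with an idler, while local sensing without one needs exponentially many. We also give a single-mode variational formula for the optimal idler-free exponent, valid at every query scale $\kappa$ in the accuracy regime of Park and Oh. For signals of polynomially bounded power, temporally entangled probes have a strictly smaller exponent than sequentially prepared probes at every $\kappa$. For $\kappa\le1/2$ and small constant accuracy, the two optimal times are $e^{\kappa n}$ and $e^{2\kappa n}$ up to polynomial factors. The entangled scheme teleports the signal displacement onto probes that have not yet been sent. The lower bounds hide a Fourier feature at linearly many time shifts in each pulse.
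\end{abstract}
\maketitle

\section{Introduction}

A classical field that couples linearly to an optical or mechanical sensor displaces its bosonic modes. Learning the statistics of such displacements is a task in which quantum resources give exponential savings. For independent uses of an $n$-mode random displacement channel, Oh \emph{et al.}\ proved that estimating the characteristic function on the ball $|\beta|^2\le\kappa n$ takes $\Omega((1+1.98\kappa)^n/\eps^2)$ samples without an ancilla, whereas $O(1/\eps^2)$ suffice with one~\cite{oh}. The advantage has been observed in a photonic experiment~\cite{liu}. Later work treats other properties of classical fields~\cite{cotler,kannan}, limited parallel access to a channel~\cite{subramanian}, and a single Fourier component fixed in advance~\cite{polloreno}.

When the source cannot be reset, the cost is the duration of one continuous record. Mele \emph{et al.}\ obtained separations in this cost from squeezing~\cite{mele}. Park and Oh, whose work is the starting point of ours, obtained them from a protected idler~\cite{parkoh}. They considered strictly stationary signals, windows of duration $T$ containing $n$ modes, and idler-free protocols that read out one mode at a time. For even $n\ge8$, $\kappa\ge15/16$, and $\eps\le1/(24n)$, they proved
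\begin{align}
 \frac{\tobs}{T}=\Omega\!\left(\frac{s_\kappa^{n/2}}{n^2\eps^2}\right),\quad
 \frac{\tobs}{T}=\Omega\!\left(\frac{(50s_\kappa/81)^{n/4}}{n^2\eps^2}\right)
 \label{eq:previous}
\end{align}
for sequentially prepared and temporally entangled probes, respectively, where $s_\kappa=2\kappa+\sqrt{1+4\kappa^2}$. To our knowledge, these are the best bounds available for stationary signals.

Park and Oh asked whether the separation survives at an accuracy independent of $n$. Their signal displays its hidden feature at only one position of a pulse in the window, so averaging over positions costs a factor of $n$. They also asked whether temporal entanglement changes the optimal exponent. Equation~\eqref{eq:previous} cannot decide this, because neither bound is matched by a protocol.

We answer both questions affirmatively, the second for signals with a known power bound. At small constant accuracy and $\kappa\ge1$, we replace the numerators in Eq.~\eqref{eq:previous} by $(2e\kappa)^n$ and $(e\kappa)^n$. These exponents are more than twice and more than four times the earlier ones. For $\eps\le1/(24n)$, we find the optimal exponents of both classes at every $\kappa>0$ and show that they always differ. For $\kappa\le1/2$ they equal $2\kappa$ and $\kappa$, and these values persist at small constant accuracy.

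Our lower bounds keep the pulse waveform of Ref.~\cite{parkoh} but change the amplitude law and the analysis. We place the feature at linearly many positions in a pulse and control the resulting harmonics with an inequality for integer polynomials. A teleportation argument then treats both protocol classes together. Our entangled protocol adapts the dimension-free shadow tomography of Jeronimo, Huang, and Liu~\cite{jhl}, also obtained by Grewal \emph{et al.}~\cite{grewal}, to correlated signal windows.

\section{Setup}\label{sec:setup}
\subsection{Signals and temporal modes}

We work in the model of Ref.~\cite{parkoh} and measure time in units of one detector bin, so that $T=n$. The signal is a strictly stationary complex process $\xi(t)$. The probe in bin $[j,j+1)$ is a single bosonic mode, and it is displaced by $X_j=\int_j^{j+1}\xi(t)\,dt$. For complex vectors $X,v$ and a state $\omega$, we write
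\begin{align}
 \ff_v(X)\coloneqq e^{X^\dagger v-v^\dagger X},\qquad
 \phi_\omega(v)\coloneqq\Tr[\omega\hat D(v)],
\end{align}
where $\hat D(v)=\ff_v(\hat a)$ is the displacement operator. A bar on a state denotes conjugation in the Fock basis, so $\phi_{\bar\omega}(\bar v)=\overline{\phi_\omega(v)}$. A circular Gaussian $\Xi\sim\CN(0,\nu\Id)$ has $\E\ff_v(\Xi)=e^{-\nu|v|^2}$.

\subsection{Learning from one record}

The target is the window characteristic function
\begin{align}
 \chi(\beta)\coloneqq\E\,\ff_\beta(X_0,\ldots,X_{n-1}),\qquad|\beta|^2\le\kappa n.
\end{align}
A protocol observes one realization during $[0,\tobs)$ without knowing $\beta$. For each admissible signal and each fixed query, it must then estimate $\chi(\beta)$ to within $\eps$ with probability at least $2/3$.

Let $\beta_{\rm mix}(\ell)$ be the total variation distance (TVD) between the joint law of two windows $\ell$ steps apart and the product of their laws. A signal is admissible if
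\begin{align}
 \frac{\tau_{\rm dep}}T\coloneqq4\sum_{\ell\ge1}\beta_{\rm mix}(\ell)\le4e^2,\qquad
 \E|\xi(t)|^2\le P.
 \label{eq:class}
\end{align}
Reference~\cite{parkoh} has the same dependence condition and asks only that the power be finite. We denote that case by $P=\infty$. All our lower bounds apply to it.

\subsection{Sensing protocols}

A local idler-free protocol destroys each output mode within its own bin by a single-mode POVM. The probes may start in any joint state. Earlier outcomes and classical randomness may select the later POVMs, as well as quantum channels acting on the probes not yet sent. Probe energy is unrestricted. We call this the \emph{temporally entangled} class and label it $k=1$.

In the \emph{sequential} subclass, labeled $k=2$, each probe is prepared afresh from the classical history. We write $\cT_k$ for the least $\tobs/T$ with which class $k$ solves the task.

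\section{Idler-free sensing schemes}\label{sec:upper}

Both of our schemes use the same readout. In every bin, draw a pure single-mode state $\psi$ from an ensemble $Q$ that is invariant under phase rotations. Measure the output with the effects $\hat D(y)|\psi\rangle\langle\psi|\hat D^\dagger(y)\,d^2y/\pi$. This POVM can be represented as
\begin{align}
 \hat Y=\hat a+X-\hat a_0^\dagger,
 \label{eq:readout}
\end{align}
where $\hat a$ is the input probe and $\hat a_0$ is an uncorrelated auxiliary mode in the state $\bar\psi$. For the vacuum ensemble it is heterodyne detection.

The sequential scheme also prepares the probe in $\psi$. Given $X$ and $\psi$,
\begin{align}
 \E\,\ff_v(Y)=|\phi_\psi(v)|^2\,\ff_v(X).
 \label{eq:seq-response}
\end{align}
The feature is attenuated once by the preparation and once by the readout.

The entangled scheme removes the first attenuation. The probe $\hat a$ and a much later probe $\hat b$ start in a two-mode squeezed vacuum with $\hat b-\hat a^\dagger\sim\CN(0,\nu)$. After the readout, feedback displaces the later probe to
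\begin{align}
 \hat b'=\hat b-\hat Y^\dagger=\hat a_0-\bar X+(\hat b-\hat a^\dagger).
\end{align}
This is continuous-variable teleportation~\cite{bk} of $\bar\psi$, with the signal imprinted on the way. Discarding $Y$, we obtain
\begin{align}
 \langle\hat D_{b'}(\bar v)\rangle=e^{-\nu|v|^2}\,\overline{\phi_\psi(v)}\,\ff_v(X).
 \label{eq:ent-response}
\end{align}
The unsent probes thus accumulate a quantum record. One feedback channel processes them collectively and writes its classical result into a bright coherent probe, which is read through the signal in the ordinary way. No output mode is ever measured jointly with another probe.

The variances of the two schemes are governed by
\begin{align}
 g_{k,Q}(x)\coloneqq\E_{\psi\sim Q}|\phi_\psi(\sqrt x)|^{2k}.
\end{align}
Define $R_k(\kappa)$ as the infimum of all $R$ for which some $Q$ and some $b\ge0$ satisfy
\begin{align}
 g_{k,Q}(x)\ge e^{-R+b(\kappa-x)}\quad\text{for every }x\ge0.
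 \label{eq:rate}
\end{align}
This condition gives $\prod_jg_{k,Q}(|\beta_j|^2)\ge e^{-nR}$ on the whole query ball. It leads to the following guarantees, proved in Appendix~\ref{app:upper}.

\begin{theorem}[Achievable acquisition times]\label{thm:upper}
Fix $\kappa>0$, and let $n\ge2$ and $0<\eps<1$. Then
\begin{align}
 \cT_2&=O\!\left(\frac{e^{nR_2(\kappa)}}{\eps^2}\right),\\
 \cT_1&=O\!\left(\frac{e^{nR_1(\kappa)}}{\eps^2}\,n^4\log^4\frac{nP}{\eps}\right).
\end{align}
The first bound holds for every $P\le\infty$, and the second for $1\le P<\infty$.
\end{theorem}

The vacuum, squeezed vacua, and a random-state ensemble give, respectively (Appendix~\ref{app:ensembles}),
\begin{align}
 R_k(\kappa)&\le k\kappa,\label{eq:vacuum}\\
 R_k(\kappa)&\le\tfrac12+\tfrac12\log(2\pi k^2\kappa^2+4/\pi),\label{eq:squeezed}\\
 R_1(\kappa)&\le1+\log(1+\kappa)\qquad(\kappa\ge1).\label{eq:random}
\end{align}

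\section{Limits of idler-free sensing}\label{sec:lower}

We now show that exponential time is unavoidable at constant accuracy and that the exponents in Theorem~\ref{thm:upper} are optimal. After stating the results, we describe the hard signals and the mechanism of the proof. Appendix~\ref{app:lower} contains the full argument.

\subsection{Constant accuracy and optimal rates}

Let $[x]_+=\max(x,0)$ and $P_0\coloneqq900(\kappa+\kappa^{-1})n^2$, and define
\begin{align}
 E(x)&\coloneqq\begin{cases}x,&x\le1,\\1+\log x,&x\ge1,\end{cases}\\
 \Delta(x)&\coloneqq\tfrac18\min(x,x^{-1}).
\end{align}

\begin{theorem}[Acquisition time at constant accuracy]\label{thm:constant}
Let $\kappa>0$, $n\ge2$, $0<\eps\le1/24$, and $P\ge P_0$. For $k=1,2$,
\begin{align}
 \cT_k\ge\frac{e^{(n-1)E(k\kappa)-[48n\eps-(n-1)\Delta(k\kappa)]_+}}{2\times10^5\,n^{5/2}\eps^2}-2.
 \label{eq:constant}
\end{align}
In particular, for fixed $\kappa$ and all $\eps\le\Delta(k\kappa)/48$,
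\begin{align}
 \cT_k=\Omega\!\left(\frac{e^{nE(k\kappa)}}{n^{5/2}\eps^2}\right).
\end{align}
\end{theorem}

\begin{theorem}[Optimal exponential rates]\label{thm:exact}
Fix $\kappa>0$ and $k\in\{1,2\}$, and let $n\to\infty$ with $P\ge P_0$. If $k=1$, assume also that $\log\log(P/\eps)=o(n)$. Then
\begin{align}
 \cT_k=\eps^{-2}\,e^{nR_k(\kappa)+o(n)}
 \label{eq:exact}
\end{align}
in each of the following regimes:
\begin{enumerate}
 \item[(i)] $\eps\le1/(24n)$;
 \item[(ii)] $k\kappa\le1$ and $\eps\le k\kappa/384$.
\end{enumerate}
Moreover, $R_k(\kappa)\ge E(k\kappa)$, with equality when $k\kappa\le1$, and
\begin{align}
 R_1(\kappa)<R_2(\kappa)\quad\text{for every }\kappa>0.
\end{align}
\end{theorem}

\subsection{A feature visible from many windows}

Each pulse of our signal carries $m=n+L-1$ amplitudes in successive bins, where $L\approx24n\eps$. The amplitudes are a slightly noisy copy of a latent vector $u$. Under the null hypothesis, $u$ is a broad Gaussian. The two alternatives multiply its density by a Riesz product,
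\begin{align}
 W_\pm(u)\coloneqq\prod_{j=0}^{L-1}\bigl[1\pm2a\Re\ff_{\eta^{(j)}}(u)\bigr],
 \label{eq:riesz}
\end{align}
where $\eta^{(j)}$ is a hidden vector $\eta\in\mathbb C^n$ shifted by $j$ bins. A single factor is essentially the perturbation of Refs.~\cite{oh,parkoh}. With $L$ factors, $L$ positions of the pulse contribute to the same query. The stationary feature then has size of order $La/n$, which can be constant.

\subsection{Hypothesis testing and the role of harmonics}

An accurate learner distinguishes $W_+$ from $W_-$ once $\eta$ is revealed. Its record must therefore differ from the null record in TVD. Three observations bound this distance.

\medskip\noindent\textit{Deferring the amplitudes.} Under the null, $u$ can be generated by a Bell measurement on two fictitious sets of modes $A$ and $B$, performed after the learner has finished. The modes $A$ inherit the structure of the probes, and the modes $B$ that of the readout. Local readout always leaves $B$ in a product state, which contributes one factor $|\phi|^2$ to the information per pulse. Sequential preparation also leaves $A$ in a product state and contributes a second factor. These are the two attenuations of Sec.~\ref{sec:upper}.

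\medskip\noindent\textit{Suppressing harmonics.} Expanding Eq.~\eqref{eq:riesz} produces the $3^L$ frequencies $\sum_jc_j\eta^{(j)}$ with $c_j\in\{0,\pm1\}$. For $\eta$ spread uniformly over a ball, a single shift is suppressed at rate $E(k\kappa)$. Every combination of two or more shifts is suppressed at rate at least $E(k\kappa)+\Delta(k\kappa)$. For small constant $\eps$, the extra suppression pays for the number of harmonics.

\medskip\noindent\textit{Choosing the hardest direction.} When $\eps\le1/(24n)$, one factor suffices, and we are free to optimize the law of $\eta$. Convex duality applied to Eq.~\eqref{eq:rate} yields the rate $R_k(\kappa)$. Chen, Gong, and Ye gave an analogous minimax characterization for Pauli observables~\cite{cgy}.

\subsection{Comparison of the three resources}

With protected idlers and squeezing $r$, Theorem~1 of Ref.~\cite{parkoh} solves the task using $\lceil3(e^{2\kappa ne^{-2r}}+4e^2)/\eps^2\rceil$ windows. Take $\kappa\le1/2$, a constant $\eps\le\kappa/384$, $P=P_0$, and $r=\frac12\log n$. Up to polynomial factors in the last two entries, the numbers of windows required are
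\begin{align}
 \underbrace{O(1)}_{\text{protected idler}},\qquad
 \underbrace{e^{\kappa n}}_{\text{entangled probes}},\qquad
 \underbrace{e^{2\kappa n}}_{\text{sequential}}.
\end{align}
In this range, vacuum probes with heterodyne readout attain the sequential optimum, and temporal entanglement gives a quadratic saving.

At $\kappa=1$, Eq.~\eqref{eq:previous} gives growth factors per mode of $2.06$ for sequential probes and $1.27$ for entangled probes. In regime (i), the true factor lies between $2e\approx5.44$ and $e^2\approx7.39$ in the first case, and equals $e\approx2.72$ in the second. Even at $\eps=1/100$, the exponents in Theorem~\ref{thm:constant} exceed those in Eq.~\eqref{eq:previous} for all $\kappa\ge15/16$.

Finally, Eqs.~\eqref{eq:vacuum} and \eqref{eq:random} show that $R_1(\kappa)<E(2\kappa)$. For $P=P_0$, the two idler-free classes are therefore exponentially separated at every $\kappa$, also at sufficiently small constant accuracy.

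\section{Conclusion}

The advantage of a protected idler in stationary sensing does not require vanishing error. Without an idler, the optimal exponent at accuracy $\eps\le1/(24n)$ is set by a single-mode problem. It depends on whether quantum noise enters at both preparation and readout or at readout alone.

The results have three limitations. First, the entangled scheme stores its probes for a long time and uses a collective operation whose existence follows from a minimax argument. We make no claim that it is efficient. Second, that scheme needs a power bound, although a nearly doubly exponential one suffices. For $P=\infty$ in regime (i), we only know that the entangled exponent lies between $R_1$ and $R_2$. Third, for $k\kappa>1$ we have no closed form for $R_k$. In that range, our lower and upper exponents at small constant accuracy can differ, by at most $0.52$ according to Eq.~\eqref{eq:squeezed}. It would be interesting to know whether a learner can exploit the harmonics that stationarity forces there.

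\clearpage
\appendix
\onecolumngrid

\section{Proof of the upper bounds}\label{app:upper}

We prove Theorem~\ref{thm:upper} and Eqs.~\eqref{eq:vacuum}--\eqref{eq:random}. Let $X^{(1)},\ldots,X^{(N)}\in\mathbb C^n$ be consecutive signal windows. Their features have unit modulus, so the covariance at separation $\ell$ is at most $2\beta_{\rm mix}(\ell)$ in modulus. As in Ref.~\cite{parkoh}, summing the covariances gives
\begin{align}
 \E\Bigl|\frac1N\sum_{i=1}^N\ff_\beta(X^{(i)})-\chi(\beta)\Bigr|^2\le\frac{1+4e^2}N<\frac{31}N.
 \label{eq:mixing-variance}
\end{align}

\subsection{Sequential preparation}

Choose $Q$ satisfying Eq.~\eqref{eq:rate} for $k=2$ and $R=R_2+1/n$. For each window, form
\begin{align}
 U\coloneqq\prod_{j=0}^{n-1}\frac{|\phi_{\psi_j}(\beta_j)|^2}{g_{2,Q}(|\beta_j|^2)}\,\ff_{\beta_j}(Y_j).
\end{align}
Given the signal, these variables are independent between windows. Equation~\eqref{eq:seq-response} gives them mean $\ff_\beta(X)$, and their second moment is $1/\prod_jg_{2,Q}(|\beta_j|^2)\le e^{nR_2+1}$. By Eq.~\eqref{eq:mixing-variance}, their average estimates $\chi(\beta)$ with mean-square error at most $(e^{nR_2+1}+31)/N$. Chebyshev's inequality proves the first bound.

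\subsection{Estimating many quantities with one measurement}

The shadow-tomography theorems of Refs.~\cite{jhl,grewal} concern identical copies and observables of bounded norm. Our registers are not identical, and the variance of our observables is much smaller than their squared norm. We therefore prove a variant. The measurement and the minimax step are those of Ref.~\cite{jhl}.

For a finite ensemble $\{\pi_x,\omega_x\}$ with average $\varrho$, the pretty-good measurement (PGM) has effects $\Pi_y$ defined on the support of $\varrho$ by $\varrho^{1/2}\Pi_y\varrho^{1/2}=\pi_y\omega_y$. Let $F_x$ be real labels, and suppose that some measurement gives a bounded estimate of $F_x$ with mean-square error $\mathcal E$. Mishra, Lami, and Wilde~\cite[Theorem~3.6]{mlw} showed that the PGM outcome $y$ obeys
\begin{align}
 \E(F_x-F_y)^2\le2\mathcal E.
 \label{eq:pgm}
\end{align}
Here is the short argument. On Hermitian operators put $\langle U,U'\rangle=\Tr(\varrho^{1/2}U\varrho^{1/2}U')$, and let $\Phi=\sum_yF_y\Pi_y$. Since $y$ has law $\pi$, the left side is $2(\E F_x^2-\langle\Phi,\Phi\rangle)$. If $O$ is the first-moment operator of the competing estimate, then $\mathcal E\ge\E F_x^2-2\langle\Phi,O\rangle+\Tr(\varrho O^2)$. Now use $\Tr(\varrho O^2)\ge\langle O,O\rangle\ge2\langle\Phi,O\rangle-\langle\Phi,\Phi\rangle$.

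\begin{lemma}[Simultaneous estimation]\label{lem:shadow}
Let $\mathcal X$ be a compact metric space, and let $f_1,\ldots,f_M:\mathcal X\to[-1,1]$ be continuous. Let the states $\omega_x^{(1)},\ldots,\omega_x^{(J)}$ be trace-norm continuous in $x$, and let $0<16Jh\le1$. Suppose that for each $l$ and $i$, some measurement on system $l$ estimates $f_i(x)$ to within $h$ with probability at least $1-2^{-J}$, for every $x$. Then one measurement on $\bigotimes_l\omega_x^{(l)}$, with finitely many outcomes, estimates all $f_i(x)$ to within $16Jh$. For every $x$, it fails with probability at most $11M2^{-J}/(Jh)$.
\end{lemma}
\begin{proof}
First let $\mathcal X$ be finite, and fix a prior $\pi_0$. Measure the systems in order, using on system $l+1$ the PGM for the current posterior $\pi_l$. For an index $i$ and a threshold $t$, define
\begin{align}
 A_l=\{x:f_i(x)\le t-5lh\},\qquad B_l=\{x:f_i(x)\ge t+5lh\},\qquad p_l=\E\min\{\pi_l(A_l),\pi_l(B_l)\}.
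\end{align}
Thus $p_l$ is the Bayes error for deciding between $A_l$ and $B_l$ after $l$ rounds, when either answer is accepted outside these sets.

Condition on the first $l$ outcomes. By symmetry, assume that the smaller mass is $p=\pi_l(B_l)$. Let $F$ equal zero below $t+(5l+1)h$, equal one above $t+5(l+1)h$, and be linear in between. Apply $F$ to the estimate of $f_i$ that the hypothesis provides on system $l+1$. When that estimate is accurate, the resulting error is zero outside $B_l$ and at most $1/4$ on $B_l$. Hence $F(f_i(x))$ can be estimated with mean-square error at most $p/16+2^{-J}$.

Now answer $B_{l+1}$ exactly when the PGM outcome satisfies $F(f_i(y))\ge1/2$. A wrong answer requires $|F(f_i(x))-F(f_i(y))|\ge1/2$. By Eq.~\eqref{eq:pgm}, this has probability at most $8(p/16+2^{-J})$. Therefore
\begin{align}
 p_{l+1}\le\tfrac12p_l+8\cdot2^{-J},\qquad\text{and hence}\qquad p_J\le17\cdot2^{-J}.
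\end{align}

The measurement did not depend on $i$ or $t$. Put $\lambda=5Jh$, and make the Bayes decision for every $i$ and every $t\in\lambda\mathbb Z\cap[-1,1]$. There are at most $3M/\lambda$ decisions, so all are correct except with probability $10.2\,M2^{-J}/(Jh)$. For each $i$, output a value in $[-1,1]$ for which all its decisions would be correct, if there is one. Two such values differ by less than $3\lambda$, because otherwise some threshold between them is at least $\lambda$ away from both.

The possible lists of decisions form a finite set that does not depend on the prior. The vectors of failure probabilities, indexed by $x$, of all measurements with this outcome set form a convex set. The minimax theorem therefore gives one measurement that meets the same bound for every $x$, up to an arbitrarily small excess. For compact $\mathcal X$, apply this to a fine finite net. Uniform continuity increases the error and the failure probability by arbitrarily small amounts.
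\end{proof}

\subsection{Temporally entangled inputs}

\noindent\textit{The stored registers.} Choose $Q$ satisfying Eq.~\eqref{eq:rate} for $k=1$ and $R=R_1+1/n$. The function $g_{1,Q}(|v|^2)$ is continuous and positive on the disc $|v|^2\le\kappa n$. By the law of large numbers in the space of continuous functions on this disc, there is a finitely supported ensemble $\tilde Q$ with $\tilde g(v)\coloneqq\E_{\tilde Q}|\phi_\psi(v)|^2\ge e^{-1/n}g_{1,Q}(|v|^2)$ throughout the disc.

Use $2N$ windows. Pair the probes of the first $N$ windows with those of the last $N$, and run the scheme of Sec.~\ref{sec:upper} with $\tilde Q$ and $\nu=1/(1+\kappa n)$. Each of the first $N$ windows leaves a register consisting of $n$ unsent probes and the classical labels $\psi_j$. Given the signal, the registers are independent, and the state of each is trace-norm continuous in its window $X$. On one register, consider the normal operator
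\begin{align}
 \hat U_\beta\coloneqq e^{\nu|\beta|^2}\prod_{j=0}^{n-1}\frac{\phi_{\psi_j}(\beta_j)}{\tilde g(\beta_j)}\,\hat D_j(\bar\beta_j).
\end{align}
By Eq.~\eqref{eq:ent-response}, its mean is $\ff_\beta(X)$. Its second moment is $e^{2\nu|\beta|^2}/\prod_j\tilde g(\beta_j)$. Both this moment and its norm are at most $V\coloneqq e^{nR_1+4}$.

\medskip\noindent\textit{Queries and batches.} Since $\E|X|^2\le nP$, we have $|\chi(\beta)-\chi(\beta')|\le2\sqrt{nP}\,|\beta-\beta'|$. Take a net of the query ball with radius $\eps/(20\sqrt{nP})$. It can be chosen with $M/2\le(1+40n\sqrt{\kappa P}/\eps)^{2n}$ points. Set
\begin{align}
 J=\lceil\log_2(2\times10^4M/\eps)\rceil,\qquad h=\frac{\eps}{64J},\qquad K=\lceil24VJ/h^2\rceil,\qquad N=JK.
\end{align}
Divide the registers into $K$ groups of size $J$. Within each group, assign one register to each of $J$ batches by an independent uniform permutation. Let $x$ be the permuted list of windows. Let $f_1(x),\ldots,f_M(x)$ be the real and imaginary parts of $N^{-1}\sum_i\ff_\beta(X^{(i)})$ at the net points.

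Define $\mathcal X$ as the compact set of lists in which every window has $|X|^2\le20NnP$ and every batch average of a feature is within $h/2$ of the corresponding $f_i(x)$. Given the signal, a batch average is a mean of $K$ independent variables in $[-1,1]$ with expectation $f_i(x)$. The inequalities of Markov and Hoeffding give
\begin{align}
 \Pr(x\notin\mathcal X)\le\tfrac1{20}+2JMe^{-Kh^2/8}\le\tfrac1{10}.
\end{align}
For $x\in\mathcal X$, measure the real or imaginary part of $\hat U_\beta$ on every register of one batch and average the results. By Bernstein's inequality, this misses the batch average by more than $h/2$ with probability at most $2e^{-Kh^2/(12V)}\le2^{-J}$. Lemma~\ref{lem:shadow} now supplies one measurement that estimates every $f_i(x)$ to within $\eps/4$, with failure probability at most $704M2^{-J}/\eps<1/20$.

\medskip\noindent\textit{Reading the result.} After window $N$, apply the following channel to the unsent probes. It performs the measurement just constructed, encodes its outcome $o\in\mathbb N$ in a coherent state of amplitude $o\sqrt{80(P+1)}$ on the next probe, and resets the other probes to vacuum. Heterodyne detection of that output has mean-square displacement error at most $P+1$. Rounding therefore recovers $o$ except with probability $1/20$.

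Given a query, return the estimate at the nearest net point. By Eq.~\eqref{eq:mixing-variance}, the empirical mean at that point is within $\eps/2$ of $\chi$, except with probability $1/20$. The total error is at most $(1/10+1/2+\sqrt2/4)\eps<\eps$, and the total failure probability is at most $1/4$. Since $N=O(VJ^4/\eps^2)$ and $J=O(n\log(nP/\eps))$, Theorem~\ref{thm:upper} follows.

\subsection{Explicit ensembles}\label{app:ensembles}

The vacuum has $g_{k,Q}(x)=e^{-kx}$, which gives Eq.~\eqref{eq:vacuum}. A squeezed vacuum has $|\phi(\sqrt xe^{i\vartheta})|^2=e^{-x(s\sin^2\vartheta+s^{-1}\cos^2\vartheta)}$ for some $s>0$. Randomizing its phase gives
\begin{align}
 g_{k,Q}(x)\ge e^{-kx/s}\,\frac2\pi\int_0^{\pi/2}e^{-ksx\vartheta^2}d\vartheta\ge\frac{e^{-kx/s}}{\sqrt{\pi ksx+4/\pi}}.
 \label{eq:squeezed-profile}
\end{align}
For the last step, square the integral, restrict it to a quarter disc, and use $1-e^{-y}\ge y/(1+y)$. The negative logarithm of the right side is concave and increasing. Its tangent at $x=\kappa$ therefore gives an inequality of the form~\eqref{eq:rate}. Taking $s=2k\kappa$ proves Eq.~\eqref{eq:squeezed}.

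For Eq.~\eqref{eq:random}, let $\varrho=\sum_j\varrho_j|j\rangle\langle j|$ be the thermal state of purity $b=1/\kappa$. Put $|\Psi\rangle=\sum_j\sqrt{\varrho_j}\,\Xi_j|j\rangle$ with independent $\Xi_j\sim\CN(0,1)$. Let $Q$ be the law of $\Psi/\norm\Psi$ after weighting by $\norm\Psi^4$. With $\hat D=\hat D(\sqrt x)$, Wick's formula gives
\begin{align}
 g_{1,Q}(x)=\frac{\E|\langle\Psi|\hat D|\Psi\rangle|^2}{\E\norm\Psi^4}
 =\frac{|\Tr\varrho\hat D|^2+\Tr(\varrho\hat D\varrho\hat D^\dagger)}{1+b}\ge\frac{b\,e^{-bx}}{1+b}.
\end{align}
This is Eq.~\eqref{eq:rate} with $R=1+\log(1+\kappa)$.

\section{Proof of the lower bounds}\label{app:lower}

We prove Theorems~\ref{thm:constant} and \ref{thm:exact} in six steps.
\begin{enumerate}
 \item \textit{Build the signals (Sec.~\ref{app:family}).} We define the family and check that it is admissible.
 \item \textit{Pass from learning to testing (Sec.~\ref{app:testing}).} The two alternatives differ by more than $2\eps$ at an allowed query.
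 \item \textit{Defer the amplitudes (Sec.~\ref{app:deferred}).} We represent the null channel by a delayed Bell measurement.
 \item \textit{Bound the record (Sec.~\ref{app:record}).} For any law of the hidden direction, the acquisition time is bounded through characteristic functions of product states.
 \item \textit{Control the harmonics (Sec.~\ref{app:harmonics}).} A uniform direction gives Theorem~\ref{thm:constant}.
 \item \textit{Optimize the direction (Sec.~\ref{app:duality}).} Duality gives Theorem~\ref{thm:exact}.
\end{enumerate}

\subsection{The stationary signal family}\label{app:family}

Fix $0<\eps\le1/24$, and set
\begin{align}
 d=n-1,\quad L=\lceil24n\eps\rceil,\quad a=\frac{12n\eps}L,\quad m=n+L-1,\quad\sigma^2=100n(\kappa+\kappa^{-1}),\quad\gamma=\sqrt{1-\sigma^{-4}}.
\end{align}
Then $L\le n$ and $a\le1/2$.

\medskip\noindent\textit{Amplitudes.} A hidden direction is a vector $\eta=(\sqrt{\kappa/2},\eta')\in\mathbb C^n$, where $\eta'\in\mathbb C^d$ and $|\eta'|^2\le\kappa d$. For $0\le j<L$, let $\eta^{(j)}\in\mathbb C^m$ contain $\eta$ in coordinates $j,\ldots,j+n-1$ and zeros elsewhere. For $c\in\{0,\pm1\}^L$, write $c*\eta=\sum_jc_j\eta^{(j)}$, and let $|c|$ count the nonzero entries of $c$. The first nonzero entry shows that
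\begin{align}
 |c*\eta|^2\ge\kappa/2\qquad(c\ne0).
 \label{eq:far}
\end{align}
For $s=\pm1$, the weight in Eq.~\eqref{eq:riesz} is nonnegative and expands as $W_s=\sum_c(sa)^{|c|}\ff_{c*\eta}$. Its nonconstant coefficients have total modulus
\begin{align}
 \mathcal A\coloneqq(1+2a)^L-1\le24n\eps\,e^{24n\eps}\le24n\eps\,e^n.
 \label{eq:mass}
\end{align}

Under the null, $u\sim p_0\coloneqq\CN(0,\sigma^2\Id_m)$. Under the alternative $(s,\eta)$, its density is $p_0W_s/Z_s$. By Eqs.~\eqref{eq:far} and \eqref{eq:mass}, the normalizer satisfies
\begin{align}
 |Z_s-1|\le\mathcal Ae^{-\sigma^2\kappa/2}\le24n\eps\,e^{-49n}\le10^{-3}\eps.
 \label{eq:normalizer}
\end{align}
Under every hypothesis, the signal amplitudes are
\begin{align}
 \alpha=\gamma u+\upsilon,\qquad\upsilon\sim\CN(0,\sigma^{-2}\Id_m)\ \text{independent of }u.
 \label{eq:amplitudes}
\end{align}
The background $\zeta_0,\ldots,\zeta_m$ is a random walk independent of $u$ and $\upsilon$. It starts from $\zeta_{-1}=0$ and has independent increments $\zeta_j-\zeta_{j-1}\sim\CN(0,\sigma^2)$.

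\medskip\noindent\textit{Waveform.} We use the waveform of Ref.~\cite{parkoh}, with width $w=1/12$ and the stronger background just defined. A pulse starting at $\tau$ has $m$ groups. For $0\le j<m$, group $j$ consists of three consecutive intervals of length $w$, beginning at $\tau+j$. The field takes the values $\zeta_j/w$, $\alpha_j/w$, and $-\zeta_j/w$ on them. It equals $\zeta_m/w$ on $[\tau+m,\tau+m+w)$ and vanishes elsewhere. The pulse has length $L_p=m+w<2n$.

Call the pulse \emph{crossing} if $(\tau+w,\tau+2w)$ contains an integer. It then meets $m+1$ bins, with displacements
\begin{align}
 X_j=f\alpha_j+(1-f)\alpha_{j-1}+\zeta_j-\zeta_{j-1},\qquad0\le j\le m,
 \label{eq:crossing}
\end{align}
for some $f\in(0,1)$, where $\alpha_{-1}=\alpha_m=0$. In a noncrossing pulse, each $\alpha_j$ is received in full by its own bin, and all other displacements are functions of $\zeta$.

\medskip\noindent\textit{Arrivals.} Take a Poisson process of rate $1/(3n)$. Keep a point when the preceding interval of length $3n$ contains no other Poisson point. The retained points are at least $3n$ apart and have intensity $\rho=1/(3en)$. Start a pulse at each, with independent amplitudes and backgrounds. The resulting field is strictly stationary. A window meets at most one pulse, and different pulses meet disjoint sets of bins.

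\medskip\noindent\textit{Dependence and power.} The field on $[t,t+n)$ is determined by the marked Poisson process on $(t-5n,t+n)$. Hence $\beta_{\rm mix}(\ell)=0$ for $\ell\ge6$, and $\tau_{\rm dep}\le20T<4e^2T$.

For the power, Gaussian integration gives $\E_0[|u_j|^2\ff_v(u)]=\sigma^2(1-\sigma^2|v_j|^2)e^{-\sigma^2|v|^2}$. This is at most $\sigma^2e^{-\sigma^2|v|^2/2}$ in modulus. Under each hypothesis, $\E|u_j|^2$ is therefore at most $\sigma^2(1+\mathcal Ae^{-\sigma^2\kappa/4})/(1-10^{-3})\le2\sigma^2$, and so $\E|\alpha_j|^2\le2\sigma^2$. Since $\E|\zeta_j|^2=(j+1)\sigma^2$,
\begin{align}
 \E|\xi(t)|^2\le\frac{\rho\sigma^2}w\bigl[2m+(m+1)^2\bigr]\le9n\sigma^2=P_0.
\end{align}
Every signal in the family is thus admissible.

\subsection{From learning to testing}\label{app:testing}

Write $\mathsf P_0$ and $\mathsf P_{s,\eta}$ for the laws of the classical record, including the protocol's randomness.

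\begin{proposition}[Feature gap]\label{prop:gap}
For every hidden direction, $\beta=\eta/\gamma$ is an allowed query and $\chi_{+,\eta}(\beta)-\chi_{-,\eta}(\beta)>2\eps$. Every successful protocol therefore satisfies
\begin{align}
 \frac12\sum_{s=\pm1}\TV(\mathsf P_0,\mathsf P_{s,\eta})\ge\frac16.
 \label{eq:testing}
\end{align}
\end{proposition}
\begin{proof}
The query is allowed because $|\eta|^2\le\kappa(n-\frac12)$ and $\gamma^2\ge1-1/(2n)$. A pulse starting at $\tau$ contributes $M_\tau\alpha+N_\tau\zeta$ to the window $[0,n)$, for real matrices $M_\tau$ and $N_\tau$. At most one pulse contributes, so Campbell's formula gives
\begin{align}
 \chi_{s,\eta}(\beta)=1+\rho\int_{-L_p}^n\bigl[\Lambda_\tau\lambda_s(M_\tau^{\rm T}\eta)-1\bigr]d\tau,\qquad
 \lambda_s(v)\coloneqq\frac1{Z_s}\sum_c(sa)^{|c|}e^{-\sigma^2|v+c*\eta|^2}.
\end{align}
Here $\lambda_s$ is the characteristic function of $u$. The factor $\Lambda_\tau\in(0,1]$ is the Gaussian attenuation from $\upsilon$ and $\zeta$, and it does not depend on $s$.

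Only odd $|c|$ contribute to $Z_+\lambda_+-Z_-\lambda_-$. This difference is therefore nonnegative everywhere and at least $2a$ at each $\eta^{(j)}$. Since $|\lambda_s|\le1$, Eq.~\eqref{eq:normalizer} shows that it is within $2\times10^{-3}\eps$ of $\lambda_+-\lambda_-$.

Suppose that $\tau\in(-j,-j+\frac34)$ with $0\le j<L$. The window bins then contain exactly the complete groups $j,\ldots,j+n-1$, whose backgrounds cancel. Thus $M_\tau^{\rm T}\eta=\eta^{(j)}$ and $\Lambda_\tau=e^{-|\beta|^2/\sigma^2}\ge e^{-0.01}$. These $L$ intervals are disjoint, and the whole integration range is shorter than $3n$. Consequently,
\begin{align}
 \chi_{+,\eta}(\beta)-\chi_{-,\eta}(\beta)\ge\rho\Bigl[\tfrac34L\cdot2a\,e^{-0.01}-6\times10^{-3}n\eps\Bigr]\ge(6e^{-1.01}-10^{-3})\eps>2\eps.
\end{align}
An accurate estimate identifies $s$, so $\TV(\mathsf P_{+,\eta},\mathsf P_{-,\eta})\ge1/3$. The triangle inequality gives Eq.~\eqref{eq:testing}.
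\end{proof}

\subsection{A delayed Bell measurement for the null channel}\label{app:deferred}

Simulating a channel by teleportation is a standard way to analyze adaptive protocols~\cite{bk,plob}. We need a version that delivers the output before the Bell measurement is made.

Put $C^2=(\sigma^2+1)/2$ and $S^2=(\sigma^2-1)/2$, and let $\hat v_1,\ldots,\hat v_4$ be vacuum modes. Pass the probe $\hat a$ through a beam splitter of transmissivity $S^2/C^2$. Keep the transmitted mode $A$, and heterodyne the reflected mode to obtain a rescaled outcome $z$. Independently, prepare a two-mode squeezed vacuum on modes $B$ and $O$. In the Heisenberg picture,
\begin{align}
 \hat A=\frac{S\hat a+\hat v_1}C,\qquad\hat z=\hat a-S\hat v_1+C\hat v_2^\dagger,\qquad
 \hat O=C\hat v_3+S\hat v_4^\dagger,\qquad\hat B=S\hat v_3^\dagger+C\hat v_4.
\end{align}
Deliver $\hat O+z$ as the output. At any later time, make the Bell measurement of $\hat A-\hat B^\dagger$ and record
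\begin{align}
 \hat u\coloneqq(S/C)z-\hat A+\hat B^\dagger.
 \label{eq:delayed}
\end{align}

\begin{lemma}[Deferred amplitudes]\label{lem:deferred}
Let the probe and a reference system be in any joint state. The resulting joint state of $u$, the output, and the reference equals the one obtained by drawing $u\sim\CN(0,\sigma^2)$ and displacing the probe by $\gamma u+\upsilon$, with independent $\upsilon\sim\CN(0,\sigma^{-2})$.
\end{lemma}
\begin{proof}
Let $\hat y_1=\hat v_3+\hat v_2^\dagger$ and $\hat y_2=\hat v_4^\dagger-\hat v_1$. These normal operators commute with each other and with all probe and reference operators. In the vacuum they are independent $\CN(0,1)$ variables. Using $C^2-S^2=1$, we find
\begin{align}
 \hat O+\hat z=\hat a+\hat\alpha,\qquad\hat\alpha\coloneqq C\hat y_1+S\hat y_2,\qquad\hat u=S\hat y_1+C\hat y_2.
\end{align}
Thus $(\alpha,u)$ is a classical Gaussian pair independent of the input. Both variances equal $\sigma^2$, and the covariance is $2CS=\gamma\sigma^2$. Hence $\alpha-\gamma u$ is independent of $u$ and has variance $\sigma^{-2}$. For every bounded reference operator $\hat H$,
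\begin{align}
 \bigl\langle\ff_v(\hat u)\,\ff_{v'}(\hat O+\hat z)\,\hat H\bigr\rangle=\E[\ff_v(u)\ff_{v'}(\alpha)]\,\bigl\langle\hat D(v')\hat H\bigr\rangle.
\end{align}
These expectations determine the joint state and coincide with those of the stated displacement channel.
\end{proof}

\subsection{From pulse responses to the full record}\label{app:record}

Fix any probability law for $\eta'$ on the ball $|\eta'|^2\le\kappa d$, and define
\begin{align}
 \Gamma_k(c)\coloneqq\sup_\omega\E_\eta|\phi_\omega(c*\eta)|^{2k},\qquad
 \Sigma_k\coloneqq\sum_{c\ne0}a^{|c|}\sqrt{\Gamma_k(c)}.
\end{align}
The supremum is over products of $m$ single-mode states.

\begin{proposition}[Record bound]\label{prop:record}
For $k=1,2$ and $P\ge P_0$, we have $\cT_k\ge1/(25\Sigma_k^2)-2$.
\end{proposition}
\begin{proof}
Condition on the arrival times, the backgrounds of the noncrossing pulses, and the protocol's randomness. Their law is common to all hypotheses, so by convexity it suffices to bound the average conditional TVD. Number the pulses meeting $[0,\tobs)$ by $i=1,\ldots,M$. If a pulse is only partly observed, supply vacuum probes in its missing bins and discard their outputs. The hypotheses differ only in the law of the latent vectors. Hence every event $\mathcal O$ of the record satisfies
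\begin{align}
 \mathsf P_{s,\eta}(\mathcal O)=\E_0\Bigl[\mathbf1_{\mathcal O}\prod_{i=1}^MW_s(u_i)/Z_s\Bigr].
 \label{eq:reweight}
\end{align}

\noindent\textit{The extended null experiment.} Implement every signal component of every noncrossing pulse by Lemma~\ref{lem:deferred}, and postpone all Bell measurements. Sample the crossing pulses classically. This preserves the joint law of the record and the $u_i$. Let $\mathcal H_i$ consist of the learner's outcomes, the values $z$, and the displacement vectors of crossing pulses, up to the end of pulse $i$. The law of these data does not involve $s$ or $\eta$. Conditional states exist for general outcome spaces~\cite{ozawa}.

Each mode $B$ is initially entangled only with its own mode $O$, which is then displaced by a classical amount and measured alone. Given $\mathcal H_i$, the $B$ modes of a noncrossing pulse $i$ are therefore in a product state $\omega_B$, uncorrelated with all other systems. If $k=2$, each probe is prepared from classical data alone, so the $A$ modes are likewise in an uncorrelated product state $\omega_A$. Later outcomes do not change these states.

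For fixed $(s,\eta)$, define a real random variable $\delta_i\ge-1$ by specifying $Z_s(1+\delta_i)$ as follows.
\begin{enumerate}
 \item[(a)] For a crossing pulse with displacement vector $X$, it is $\E_0[W_s(u_i)\mid X]$.
 \item[(b)] For a noncrossing pulse and $k=2$, it is $\Tr[(\omega_A\otimes\omega_B)W_s(\hat u_i)]$.
 \item[(c)] For a noncrossing pulse and $k=1$, it is the outcome of measuring the bounded positive operator $\Tr_B[(\Id\otimes\omega_B)W_s(\hat u_i)]$ on the $A$ modes, in place of the Bell measurement.
\end{enumerate}
The operator in (c) is determined by $\mathcal H_i$ and acts on modes that the learner never touches again. We may therefore measure it either just after pulse $i$ or at the end.

Given $\mathcal H_M$ and the full record, the latent vectors of crossing pulses are independent of everything else, and the operators $W_s(\hat u_i)$ act on disjoint modes. Taking the conditional expectations and partial traces in (a)--(c) turns Eq.~\eqref{eq:reweight} into
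\begin{align}
 \mathsf P_{s,\eta}(\mathcal O)=\E_0\Bigl[\mathbf1_{\mathcal O}\prod_{i=1}^M(1+\delta_i)\Bigr].
 \label{eq:likelihood}
\end{align}
Now condition on $\mathcal H_{i-1}$ and $\delta_1,\ldots,\delta_{i-1}$. The mean of $1+\delta_i$ equals the mean that $W_s(u_i)/Z_s$ would have if $u_i$ were read out. Lemma~\ref{lem:deferred} holds for every input, so $u_i$ would have law $p_0$, and this mean is one. The $\delta_i$ are thus martingale differences under the null.

\medskip\noindent\textit{One pulse.} In each case, $Z_s(1+\delta_i)$ is a spectral value of $1+\sum_{c\ne0}(sa)^{|c|}F_c$. Here $F_c$ is the scalar or operator obtained by replacing $W_s$ with $\ff_v$, where $v=c*\eta$. By Eq.~\eqref{eq:delayed}, $\ff_v(\hat u_i)$ equals $\hat D_A(-v)\otimes\hat D_B(-\bar v)$ up to a phase. Hence
\begin{align}
 \norm{F_c}=|\phi_{\omega_A}(v)|\,|\phi_{\bar\omega_B}(v)|\ \text{ in case (b)},\qquad
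 \norm{F_c}=|\phi_{\bar\omega_B}(v)|\ \text{ in case (c)}.
\end{align}
For fixed $\mathcal H_i$, both give $\E_\eta\norm{F_c}^2\le\Gamma_k(c)$; in case (b), use Cauchy--Schwarz.

In case (a), Eqs.~\eqref{eq:amplitudes} and \eqref{eq:crossing} express $X$ as a contraction applied to $u$, plus independent Gaussian noise of covariance at least $\sigma^2\Id$. The posterior of $u$ is therefore Gaussian with covariance at least $\sigma^2\Id/2$. Equation~\eqref{eq:far} then gives $|F_c|\le e^{-\sigma^2\kappa/4}$.

We have $Z_s|\delta_i|\le|Z_s-1|+\sum_{c\ne0}a^{|c|}\norm{F_c}$. Minkowski's inequality and Eq.~\eqref{eq:normalizer} yield, in all three cases,
\begin{align}
 \bigl(\E_\eta\E_0\,\delta_i^2\bigr)^{1/2}\le\frac{\Sigma_k+2\mathcal Ae^{-\sigma^2\kappa/4}}{1-10^{-3}}\le\sqrt2\,\Sigma_k.
 \label{eq:one-pulse}
\end{align}
For the last step, the vacuum and the $2L$ terms with $|c|=1$ give $\Sigma_k\ge24n\eps\,e^{-\kappa n}$. By Eq.~\eqref{eq:mass}, it follows that $2\mathcal Ae^{-\sigma^2\kappa/4}\le2e^{-23n}\Sigma_k$.

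\medskip\noindent\textit{All pulses.} For any numbers $\delta_i\ge-1$,
\begin{align}
 \Bigl[1-\prod_i(1+\delta_i)\Bigr]_+\le\Bigl|\sum_i\delta_i\Bigr|+4\sum_i\delta_i^2.
\end{align}
This is immediate if some $\delta_i<-1/2$. Otherwise it follows from $\log(1+\delta_i)\ge\delta_i-\delta_i^2$. By Eq.~\eqref{eq:likelihood}, the null mean of the left side bounds the conditional TVD.

Let $\mathcal V$ be the mean of $\sum_i\delta_i^2$ over the null experiment, the conditioning, $s$, and $\eta$. Orthogonality of martingale differences and Eq.~\eqref{eq:testing} give $1/6\le\sqrt{\mathcal V}+4\mathcal V$. Thus $\mathcal V\ge1/100$. On the other hand, $\E M=\rho(\tobs+L_p)$, so Eq.~\eqref{eq:one-pulse} gives
\begin{align}
 \mathcal V\le\frac{2\Sigma_k^2}{3e}\Bigl(\frac\tobs T+2\Bigr).
\end{align}
Since $3e/200>1/25$, the proposition follows.
\end{proof}

\subsection{Harmonics of the Riesz product}\label{app:harmonics}

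In this subsection, $\eta'$ is uniform on its ball and $x=k\kappa$. Identify $c$ with the polynomial $c(z)=\sum_jc_jz^j$. Then $c*\eta=v_0+K_c\eta'$, where $v_0$ is fixed and the columns of $K_c$ are the coefficient vectors of $zc(z),\ldots,z^dc(z)$.

The next lemma uses the copying argument of Refs.~\cite{caves,oh}. Its limit $b\to0$ corresponds to the even-exponent cases of Lieb's inequality~\cite{lieb}.

\begin{lemma}[Average over a ball]\label{lem:ball}
For every $b\ge0$ and $c\ne0$,
\begin{align}
 \Gamma_k(c)\le e\sqrt d\,\Bigl(\frac{e^{bx}}{ex}\Bigr)^d\frac1{\det(b\Id+K_c^{\rm T}K_c)}.
 \label{eq:ball}
\end{align}
\end{lemma}
\begin{proof}
By continuity, assume $b>0$. Take $2k$ copies of $\omega$, and let $\tilde\omega$ be the state of the modes $(\sum_{i\le k}\hat a^{(i)}-\sum_{i>k}\hat a^{(i)})/\sqrt{2k}$. Then $|\phi_\omega(v)|^{2k}=\phi_{\tilde\omega}(\sqrt{2k}\,v)\ge0$.

The vector $y=\sqrt k\,\eta'$ is uniform on the ball $|y|^2\le xd$, whose volume is $(\pi xd)^d/d!$. Bound the indicator of this ball by $e^{b(xd-|y|^2)}$. With $v_1=\sqrt{2k}\,v_0$, this gives
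\begin{align}
 \E_\eta|\phi_\omega(c*\eta)|^{2k}\le\frac{d!\,e^{bxd}}{(xd)^d}\,\Bigl\lVert\int\frac{d^{2d}y}{\pi^d}\,e^{-b|y|^2}\hat D(v_1+\sqrt2K_cy)\Bigr\rVert.
\end{align}
The identity $\hat D(v_1+v)=\hat D(v_1/2)\hat D(v)\hat D(v_1/2)$ removes $v_1$ from the norm. A singular-value decomposition of $K_c$ then factors the integral over orthogonal modes. A singular value $t$ contributes
\begin{align}
 \int\frac{d^2y}\pi\,e^{-b|y|^2}\hat D(\sqrt2\,ty)=\sum_{j\ge0}\frac{(b-t^2)^j}{(b+t^2)^{j+1}}\,|j\rangle\langle j|.
\end{align}
This follows from phase invariance and the Laplace transform of the Laguerre polynomials. The operator has norm $1/(b+t^2)$. Finally, $d!\le e\sqrt d\,(d/e)^d$.
\end{proof}

For $|c|=1$, the determinant is $(1+b)^d$. Choosing $b=[x^{-1}-1]_+$ gives
\begin{align}
 \Gamma_k(c)\le e\sqrt d\,e^{-dE(x)}\qquad(|c|=1).
 \label{eq:first-harmonic}
\end{align}
For $|c|\ge2$, we need a larger determinant, uniformly in the degree of $c$. At $b=0$, its growth rate is governed by the Mahler measure of $c$, which can equal one. Keeping $b>0$ produces a gap. The first case in the proof below is Smyth's comparison of a polynomial with its reciprocal~\cite{smyth}. Norms of polynomials are Euclidean norms of their coefficient vectors.

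\begin{lemma}[A gap for integer polynomials]\label{lem:integer}
Let $c$ have coefficients in $\{0,\pm1\}$, at least two of them nonzero. For every $b\ge0$ and every real polynomial $q$ with $q(0)=1$,
\begin{align}
 b\norm q^2+\norm{qc}^2\ge D(b)\coloneqq1+b+\tfrac14\min\{1,3\sqrt b\}.
\end{align}
Consequently, $\det(b\Id+K_c^{\rm T}K_c)\ge D(b)^d$.
\end{lemma}
\begin{proof}
After dividing by a signed monomial, assume that $c(0)=1$ and $\deg c=\ell\ge1$. Let $c^*(z)=\pm z^\ell c(1/z)$, with the sign chosen so that $c^*(0)=1$. On the unit circle $|c^*|=|c|$, so $\norm{qc^*}=\norm{qc}$.

Suppose that $c^*\ne c$, and let $j\ge1$ be the first index at which they differ. The coefficients of $z^j$ in $qc$ and $qc^*$ differ by a nonzero integer, so one of them has modulus at least $1/2$. Both products have constant term one. Hence $\norm{qc}^2\ge5/4$, which suffices because $\norm q\ge1$.

Suppose instead that $c^*=c$, so that $\bar c=\pm z^{-\ell}c$ on the circle. Write $q=1+q_1$ and $qc=1+q_2$, where $q_1(0)=q_2(0)=0$. Let $\langle\cdot\rangle$ denote the mean over the circle. We evaluate $\langle|q|^2\bar c\rangle$ in two ways:
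\begin{align}
 1+\langle q_1\bar q_2\rangle=\langle q\,\overline{qc}\rangle=\pm\langle\bar qz^{-\ell}qc\rangle=\pm\langle\bar qz^{-\ell}q_2\rangle.
\end{align}
The last equality holds because $\bar qz^{-\ell}$ contains only negative powers of $z$. Cauchy--Schwarz gives $1\le\norm{q_2}(\norm q+\norm{q_1})$.

Put $y=(\norm q-\norm{q_1})^2$. Since $\norm q^2-\norm{q_1}^2=1$, we obtain $\norm{q_2}^2\ge y$ and $\norm{q_1}^2=(1-y)^2/(4y)$. Therefore
\begin{align}
 b\norm q^2+\norm{qc}^2\ge1+b+y+\frac{b(1-y)^2}{4y}.
\end{align}
If $y\ge1/4$, we are done. Otherwise, the last two terms sum to at least $\sqrt b\,(1-y)\ge\frac34\sqrt b$.

Finally, $b\Id+K_c^{\rm T}K_c$ is the Gram matrix of the vectors $(\sqrt b\,z^j,z^jc)$ for $1\le j\le d$. Its determinant is the product of the squared distances from each vector to the span of the later ones. Each squared distance has the form $b\norm q^2+\norm{qc}^2$ with $q(0)=1$.
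\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:constant}.} For $|c|\ge2$, the two lemmas give the decay rate $\log(ex)-bx+\log D(b)$ per mode. If $x\le1$, take $b=x^{-1}-\frac89\ge\frac19$. By concavity, the rate is
\begin{align}
 \tfrac89x+\log\bigl(1+\tfrac{13}{36}x\bigr)\ge\bigl(\tfrac89+\log\tfrac{49}{36}\bigr)x\ge\tfrac98x.
\end{align}
If $x\ge1$, take $b=1/(9x^2)$. Then $D(b)=1+1/(4x)+1/(9x^2)\ge e^{1/(4x)}$, and the rate is at least $\log(ex)+5/(36x)$. In both cases,
\begin{align}
 \Gamma_k(c)\le e\sqrt d\,e^{-d[E(x)+\Delta(x)]}\qquad(|c|\ge2).
\end{align}
Combining this with Eqs.~\eqref{eq:mass} and \eqref{eq:first-harmonic}, and using $2La=24n\eps$, we obtain
\begin{align}
 \Sigma_k\le24n\eps\,(e\sqrt n)^{1/2}e^{-dE(x)/2}\bigl(1+e^{24n\eps-d\Delta(x)/2}\bigr).
\end{align}
The square of the last bracket is at most $4e^{[48n\eps-d\Delta(x)]_+}$. Since $25\cdot24^2\cdot4e<2\times10^5$, Proposition~\ref{prop:record} gives Eq.~\eqref{eq:constant}. If $\eps\le\Delta(x)/48$, the positive part is at most $\Delta(x)\le1/8$, which proves the second statement. \qed

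\subsection{The optimal hidden direction}\label{app:duality}

Comparing Theorems~\ref{thm:upper} and \ref{thm:constant} at $\eps=1/(24n)$ and $P=P_0$ shows that $R_k(\kappa)\ge E(k\kappa)>0$. We now construct a law for $\eta'$ that attains $R_k(\kappa)$.

\begin{lemma}[Dual form of the rate]\label{lem:dual}
Let $0<R<R_k(\kappa)$. There are probability laws on the balls $\{\eta'\in\mathbb C^d:|\eta'|^2\le\kappa d\}$ such that
\begin{align}
 \sup_{\omega\ \mathrm{product}}\E|\phi_\omega(\eta')|^{2k}\le e^{-dR+o(d)}.
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the convex set of all functions $g_{k,Q}$. Choose $\theta\in(0,1)$ with $R+\theta\kappa-\log(1-\theta)<R_k(\kappa)$. Taking $s>k/\theta$ in Eq.~\eqref{eq:squeezed-profile} gives $g_*\in\mathcal G$ and $x_*\ge\kappa$ such that $\theta g_*(x)\ge e^{-\theta x}$ for $x\ge x_*$.

We claim that no $g\in\mathcal G$ and $b\ge0$ satisfy $g(x)\ge e^{-R+b(\kappa-x)}$ throughout $[0,x_*]$. Suppose that they did. Since $e^{-R+b(\kappa-x)}\le1$ for $x\ge x_*$, we would have
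\begin{align}
 (1-\theta)g(x)+\theta g_*(x)\ge(1-\theta)\,e^{-R-\theta\kappa+(b+\theta)(\kappa-x)}\qquad\text{for all }x\ge0.
\end{align}
This contradicts the definition of $R_k(\kappa)$.

Consider the functions $e^Rg-H$, where $g\in\mathcal G$ and $H$ is a finite convex combination of the functions $e^{b(\kappa-x)}$ with $b\ge0$. They form a convex subset of $C[0,x_*]$. By Jensen's inequality, each $H$ dominates a single such exponential. The claim therefore shows that this set misses the open convex cone of strictly positive functions. The Hahn--Banach and Riesz representation theorems give a probability measure $\mu$ on $[0,x_*]$ such that
\begin{align}
 e^R\sup_{g\in\mathcal G}\int g\,d\mu\le\inf_{b\ge0}\int e^{b(\kappa-x)}d\mu(x)\eqqcolon e^{-I}.
 \label{eq:separation}
\end{align}
The vacuum makes the left side positive, so $I$ is finite.

Draw the coordinates $\eta_j'=\sqrt{x_j}\,e^{i\vartheta_j}$ independently, with $x_j\sim\mu$ and uniform phases. For a pure single-mode state, the phase average of $|\phi|^{2k}$ belongs to $\mathcal G$. By convexity, mixed states give no larger average. Equation~\eqref{eq:separation} thus bounds the mean for every product state by $e^{-d(R+I)}$.

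For bounded independent identically distributed variables, Cram\'er's theorem for a closed half-line~\cite{dz} states that
\begin{align}
 \lim_{d\to\infty}\frac1d\log\Pr\Bigl(\sum_{j=1}^dx_j\le\kappa d\Bigr)=\inf_{b\ge0}\log\E\,e^{b(\kappa-x_1)}=-I.
\end{align}
Conditioning on the ball therefore increases our bound by at most a factor $e^{dI+o(d)}$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:exact}.} Under the stated assumptions, Theorem~\ref{thm:upper} gives the upper bound in Eq.~\eqref{eq:exact}.

In regime (i), $L=1$, so only $c=\pm1$ contribute to $\Sigma_k$. Use the law from Lemma~\ref{lem:dual}, and bound the factor from the fixed first coordinate of $\eta$ by one. Then $\Sigma_k^2\le(24n\eps)^2e^{-dR+o(d)}$, where the error term does not depend on $\eps$. Proposition~\ref{prop:record} gives $\cT_k\ge\eps^{-2}e^{nR-o(n)}$ for every $0<R<R_k(\kappa)$. This is the matching lower bound.

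If $k\kappa\le1$, then $R_k(\kappa)\ge E(k\kappa)$ and Eq.~\eqref{eq:vacuum} give $R_k(\kappa)=k\kappa$. In this range $\Delta(k\kappa)/48=k\kappa/384$, so Theorem~\ref{thm:constant} proves the lower bound in regime (ii).

It remains to compare the two classes. For $\kappa\le1$, we have $R_1(\kappa)=E(\kappa)<E(2\kappa)\le R_2(\kappa)$. For $\kappa>1$, Eq.~\eqref{eq:random} gives $R_1(\kappa)\le1+\log(1+\kappa)<1+\log(2\kappa)\le R_2(\kappa)$. \qed

\end{document}
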